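\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,hmargin=3cm,vmargin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cb}{\mathrm{C}_{\mathrm b}}
\newcommand{\Ccinf}{\mathrm{C}_{\mathrm c}^\infty}
\newcommand{\Cpl}{\operatorname{Cpl}}
\newcommand{\Mart}{\operatorname{Mart}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title[Transport-penalized risk generators]{A convexity proof of the generator expansions for transport-penalized risk measures}
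\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider worst-case expectations whose penalty vanishes at a reference transition law and dominates a rescaled transport cost with superlinear growth. For reference dynamics that approach the identity in small time, Fuhrmann, Kupper, and Nendel showed that the leading correction to the reference expectation is a convex function of the gradient of the payoff or, for martingale transport with diffusive scaling, of its Hessian. We prove both theorems, under the original assumptions, by one short argument. The payoff and its Taylor approximation span a line of test functions. A pointwise inequality bounds the rescaled risk on this line, asymptotically, by a single constant, and convexity then forces it to be asymptotically constant. The proof needs no optimal couplings, no a priori restriction of the competing laws, and no uniform integrability estimate for the Taylor remainder.
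\end{abstract}

\maketitle

\section{Introduction}

A risk evaluation should allow for errors in the probabilistic model on which it rests. Convex risk measures do so by comparing many models and charging a penalty to the implausible ones. Suppose that the reference model moves a state $x\in\R^d$ in time $t$ to $\psi_t(x)+Y_t$, where $Y_t$ has law $\mu_t$, and that replacing $\mu_t$ by $\nu$ is charged $\alpha_t(\nu)$. A payoff $f$ then has the reference value and the robust value
\[
(P_tf)(x)=\E\big[f(\psi_t(x)+Y_t)\big],\qquad
(I_tf)(x)=\sup_\nu\bigg(\int f(\psi_t(x)+z)\,\nu(\dd z)-\alpha_t(\nu)\bigg).
\]

Evaluations over several periods are obtained by composing the operators $I_t$, and a dynamically consistent evaluation in continuous time is sought as a limit of the products $I_{t/n}^n$. In the theory of convex monotone semigroups \cite{BDKN,BKN}, such limits are identified through the derivative of $I_hf$ at $h=0$, the risk generator. The contribution of model uncertainty to this derivative is the limit of $(I_hf-P_hf)/h$. Fuhrmann, Kupper, and Nendel determine it for penalties that dominate a transport cost. Our purpose is to give a simpler proof of their two main results, \cite[Theorems 3.4 and 4.4]{FKN}.

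\subsection{Main results}
Let $k\in\{1,2\}$. Suppose that $\mu_h\to\delta_0$ weakly and $\psi_h\to\mathrm{id}$ locally uniformly as $h\downarrow0$. Suppose also that, for small $h$, the penalty $\alpha_h\ge0$ vanishes at $\mu_h$ and satisfies
\[
\alpha_h(\nu)\ge\inf_\pi\int h\,c\bigg(\frac{|z-y|^k}{kh}\bigg)\,\pi(\dd y,\dd z),
\]
where $c$ is nondecreasing and superlinear. Here $\pi$ ranges over the couplings of $\mu_h$ and $\nu$ if $k=1$, and over their martingale couplings if $k=2$. Theorem~\ref{thm:main} states that, for $f\in\Cb^k(\R^d)$,
\begin{equation}\label{eq:intro}
I_hf=P_hf+H_h(\nabla^kf)+o(h)\quad\text{locally uniformly},
\end{equation}
where $H_h$ is the largest penalized value of a linear ($k=1$) or quadratic ($k=2$) function of the displacement $z-y$. Along any null sequence on which $H_h/h$ has a locally uniform limit $H$, the correction to the generator is therefore $H(\nabla^kf)$. The cases $k=1$ and $k=2$ are the two theorems of \cite{FKN}.

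Our proof rests on the fact that a bounded convex function on the real line is constant. We join the linear or quadratic Taylor term $u_0$ of $f$ at $x$ to the shifted payoff $u_1=f(\psi_h(x)+\cdot\,)$, and extend this segment to the whole line $u_s=(1-s)u_0+su_1$, $s\in\R$. The rescaled excess risk $J_h(u_s)$ is nonnegative and convex in $s$, and \eqref{eq:intro} says that $J_h(u_1)-J_h(u_0)\to0$. In the limit $h\downarrow0$, all the functions $u_s$ have the same $k$-th derivative at the origin, where $\mu_h$ concentrates. A localized Fenchel--Young inequality, Lemma~\ref{lem:bound}, thus gives
\[
\limsup_{h\downarrow0}J_h(u_s)\le c^*\big(\|\nabla^kf\|_\infty\big)\quad\text{for every }s\in\R,
\]
with $c^*$ the convex conjugate of $c$. This bound may be far from sharp, but it does not depend on $s$, and that is enough.

In \cite{FKN}, the following steps are carried out once for each order. The function $c$ is replaced by its convex envelope, and optimal couplings are shown to exist. An analysis of near-optimizers reduces the supremum to laws with bounded rescaled transport cost \cite[Lemmas 3.2 and 4.2]{FKN}. The integrated Taylor remainder is then shown to be $o(h)$, uniformly over these laws, by estimates on three regions. Lemma~\ref{lem:bound} and a comparison of slopes replace all of these steps, for both orders at once. We keep one preliminary step of \cite{FKN}, the independence of $H_h$ from the couplings used to define it, and obtain it by scaling a cutoff. No result of \cite{FKN} or of optimal transport theory is used. The subsequent application of the expansions to Chernoff products and control problems \cite[Theorem 5.3]{FKN} requires further assumptions and is not reproved here.

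\subsection{Related literature}
For penalties that are functions of a Wasserstein distance, the first-order correction was found by Bartl, Eckstein, and Kupper \cite{BEK} for L\'evy reference processes and extended to models of the form $\psi_t(x)+Y_t$ in \cite{FKN23}. Further scaling limits of multi-period robust problems are studied in \cite{GYK,NNPS}. In a static setting, expansions in the level of uncertainty appear in \cite{BDOW,NS}, and expansions of higher order in \cite{Sau}. In particular, Nendel and Sgarabottolo \cite{NS} obtain a Hessian term under a martingale constraint. The work closest to ours is \cite{FKN}, from which we take the setting and the statements. Its reduction to laws of bounded cost has precursors in \cite[Lemma 3.3]{FKN23} and \cite[Lemma 5.3]{NS}.

The ingredients of our argument are known. Integrating a pointwise bound on payoff minus cost is the easy half of the duality for transport-based robust optimization \cite{BDT,BM,GK}. The global form of Lemma~\ref{lem:bound}, with the constant $c^*(M)$, is in \cite[Remarks 3.1 and 4.1]{FKN}, and that paper also separates small from large displacements. The comparison of slopes in Lemma~\ref{lem:convex} is a standard way to handle error terms under convex functionals; see \cite[Lemma B.1]{BKN} and, for limit theorems under convex expectations, \cite{BK}. For $k=1$, the independence from the coupling goes back at least to Simons \cite{Sim}. What we add is the observation that the localized upper bound, applied on a whole line of test functions, already yields the exact expansion.

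Section~\ref{sec:setup} fixes the notation and the reference model. Section~\ref{sec:pert} treats the two perturbations together and ends with two examples. The elementary inequality for convex functions is recorded in the appendix.

\section{Setup and preliminaries}\label{sec:setup}

Fix $d\in\N$. Let $V_1:=\R^d$ with the Euclidean norm, and let $V_2$ be the space of symmetric $d\times d$ matrices with the norm $|A|:=\max_{|w|=1}|\langle Aw,w\rangle|$. The gradient $\nabla^1f=\nabla f$ takes values in $V_1$ and the Hessian $\nabla^2f$ in $V_2$. The space $\Cb(\R^d)$ consists of the bounded continuous real functions, and $\Cb^k(\R^d)$ of those that also have bounded continuous derivatives up to order $k$. For bounded functions, $f_n\to f$ means that
\begin{equation}\label{eq:mixed}
\sup_{n\in\N}\|f_n\|_\infty<\infty\quad\text{and}\quad
\sup_{|x|\le R}|f_n(x)-f(x)|\to0\quad\text{for every }R\ge0.
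\end{equation}
On $\Cb(\R^d)$, this is sequential convergence in the mixed topology.

Let $\Pc(\R^d)$ be the set of Borel probability measures on $\R^d$. For $\mu,\nu\in\Pc(\R^d)$, the set $\Cpl(\mu,\nu)$ consists of the probability measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. Such a coupling $\pi$ belongs to $\Mart(\mu,\nu)$ if
\begin{equation}\label{eq:mart}
\int\langle\varphi(y),z-y\rangle\,\pi(\dd y,\dd z)=0
\end{equation}
whenever $\varphi\colon\R^d\to\R^d$ is bounded and continuous and the integrand is $\pi$-integrable. We abbreviate $\Pi_1:=\Cpl$ and $\Pi_2:=\Mart$.

The reference model consists of laws $\mu_t\in\Pc(\R^d)$ and maps $\psi_t\colon\R^d\to\R^d$, $t>0$, subject to the following condition.
\begin{enumerate}
\item[(A)] As $h\downarrow0$, we have $\mu_h\to\delta_0$ weakly and $\sup_{|x|\le R}|\psi_h(x)-x|\to0$ for each $R\ge0$.
\end{enumerate}
No moments of $\mu_t$ are required. With $Y_t$ a random variable of law $\mu_t$, the reference operators are
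\[
(P_tf)(x):=\E\big[f(\psi_t(x)+Y_t)\big],\qquad f\in\Cb(\R^d),\ x\in\R^d.
\]

\section{First- and second-order perturbation}\label{sec:pert}

Fix the order $k\in\{1,2\}$. Given penalties $\alpha_t\colon\Pc(\R^d)\to[0,\infty]$, $t>0$, put
\[
(I_tf)(x):=\sup_{\nu\in\Pc(\R^d)}\bigg(\int f(\psi_t(x)+z)\,\nu(\dd z)-\alpha_t(\nu)\bigg),\qquad f\in\Cb(\R^d),\ x\in\R^d.
\]
Only the laws in $\Pc_t:=\{\nu\mid\alpha_t(\nu)<\infty\}$ matter in this supremum. Our hypothesis on the penalties, with $\inf\emptyset=\infty$, reads as follows.
\begin{enumerate}
\item[(P$_k$)] There are $h_0>0$ and a nondecreasing $c\colon[0,\infty)\to\R$ with $c(v)/v\to\infty$ as $v\to\infty$ such that, for all $h\in(0,h_0)$ and $\nu\in\Pc(\R^d)$, we have $\alpha_h(\mu_h)=0$ and
\begin{equation}\label{eq:P}
\alpha_h(\nu)\ge\inf_{\pi\in\Pi_k(\mu_h,\nu)}h\int c(v_h)\,\dd\pi,\qquad\text{where }v_h(y,z):=\frac{|z-y|^k}{kh}.
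\end{equation}
\end{enumerate}
Conditions (P$_1$) and (P$_2$) are called (P) and (P') in \cite{FKN}. Taking $\nu=\mu_h$ shows that $c(0)\le0$. Hence
\[
c^*(a):=\sup_{v\ge0}\big(av-c(v)\big),\qquad a\in\R,
\]
is nonnegative. It is finite because $c$ is bounded below and superlinear. It is also nondecreasing and convex, and therefore continuous.

For $A\in V_k$ and a $k$ times continuously differentiable function $u$, define
\[
\begin{aligned}
q_A(w)&:=\langle A,w\rangle, & T_u(y,z)&:=u(z)-u(y) &&\text{if }k=1,\\
q_A(w)&:=\tfrac12\langle Aw,w\rangle,\quad & T_u(y,z)&:=u(z)-u(y)-\langle\nabla u(y),z-y\rangle\quad &&\text{if }k=2.
\end{aligned}
\]
In both cases $\nabla^kq_A\equiv A$ and $T_{q_A}(y,z)=q_A(z-y)$. By Taylor's theorem on the segment $[y,z]$,
\begin{equation}\label{eq:taylor}
|T_u(y,z)|\le\frac{|z-y|^k}{k}\max_{w\in[y,z]}|\nabla^ku(w)|.
\end{equation}
Our test functions form the vector space $\Uc:=\{f+q_A\mid f\in\Cb^k(\R^d),\ A\in V_k\}$. Each of them has a bounded $k$-th derivative.

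\begin{remark}\label{rem:couplings}
Suppose that (P$_k$) holds, and let $h\in(0,h_0)$ and $\nu\in\Pc_h$. Call $\pi\in\Pi_k(\mu_h,\nu)$ \emph{admissible} if $\int|z-y|^k\,\dd\pi<\infty$.
\begin{enumerate}
\item[a)] Since $v\le c(v)+c^*(1)$, every coupling with finite cost in \eqref{eq:P} is admissible. Thus admissible couplings exist, and the infimum in \eqref{eq:P} may be restricted to them.
\item[b)] For $u\in\Uc$, the integral
\[
\Lambda_{h,\nu}(u):=\int T_u\,\dd\pi
\]
is finite by \eqref{eq:taylor}, and it has the same value for all admissible $\pi$. Indeed, using \eqref{eq:mart} with $\varphi=\nabla f$ if $k=2$, we have
\begin{equation}\label{eq:marginals}
\int T_f\,\dd\pi=\int f\,\dd\nu-\int f\,\dd\mu_h\quad\text{for }f\in\Cb^k(\R^d).
\end{equation}
It remains to consider $q_A$. Choose $\theta\in\Ccinf(\R^d)$ equal to $q_A$ on the unit ball. Then $\theta_n:=n^k\theta(\,\cdot\,/n)$ equals $q_A$ on the ball of radius $n$, and $\|\nabla^k\theta_n\|_\infty=\|\nabla^k\theta\|_\infty$. By \eqref{eq:taylor} and dominated convergence, $\int T_{q_A}\,\dd\pi=\lim_n\int T_{\theta_n}\,\dd\pi$, which does not depend on $\pi$ by \eqref{eq:marginals}.
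\end{enumerate}
\end{remark}

For $h\in(0,h_0)$ and any choice of admissible couplings $\pi_{h,\nu}$, set
\[
H_h(A):=\sup_{\nu\in\Pc_h}\bigg(\int q_A(z-y)\,\pi_{h,\nu}(\dd y,\dd z)-\alpha_h(\nu)\bigg),\qquad A\in V_k.
\]
This is the function $g_h$ of \cite{FKN} if $k=1$, and the function $G_h$ if $k=2$. The two quantities that we have to compare are values of the single functional
\[
J_h(u):=\frac1h\sup_{\nu\in\Pc_h}\big(\Lambda_{h,\nu}(u)-\alpha_h(\nu)\big),\qquad u\in\Uc.
\]
Namely, by Remark~\ref{rem:couplings} b), for $A\in V_k$, $f\in\Cb^k(\R^d)$, and $x\in\R^d$,
\begin{equation}\label{eq:values}
J_h(q_A)=\frac{H_h(A)}{h}\qquad\text{and}\qquad
J_h\big(f(\psi_h(x)+\cdot\,)\big)=\frac{(I_hf)(x)-(P_hf)(x)}{h}.
\end{equation}
As a supremum of affine functionals, $J_h$ is convex. Taking $\nu=\mu_h$ with the diagonal coupling gives $J_h\ge0$. The next lemma is the only upper bound that we need.

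\begin{lemma}\label{lem:bound}
Suppose that \textup{(P$_k$)} holds. Given $M\ge0$, choose $r\ge0$ such that $c(v)\ge Mv$ for all $v>r$. Then, for all $h\in(0,h_0)$ and $u\in\Uc$ with $\|\nabla^ku\|_\infty\le M$,
\[
J_h(u)\le\E\big[c^*(m(Y_h))\big]\le c^*(M),\qquad\text{where }m(y):=\max_{|w-y|\le(krh)^{1/k}}|\nabla^ku(w)|.
\]
\end{lemma}

\begin{proof}
For all $y,z\in\R^d$, we have
\[
\frac{T_u(y,z)}{h}\le c\big(v_h(y,z)\big)+c^*\big(m(y)\big).
\]
Indeed, if $v_h(y,z)\le r$, then \eqref{eq:taylor} bounds the left-hand side by $m(y)v_h(y,z)$, and the definition of $c^*$ applies. Otherwise, \eqref{eq:taylor} bounds it by $Mv_h(y,z)\le c(v_h(y,z))$, and $c^*\ge0$. For $\nu\in\Pc_h$, integrate against an admissible coupling and take the infimum over all such couplings. By Remark~\ref{rem:couplings} and \eqref{eq:P}, this gives $\Lambda_{h,\nu}(u)\le\alpha_h(\nu)+h\,\E[c^*(m(Y_h))]$, which is the first inequality. The second follows from $m\le M$.
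\end{proof}

Before turning to the expansion, we note that $H_h/h$ always converges along subsequences, as in \cite[Propositions 3.3 and 4.3]{FKN}. The proof of the theorem does not depend on this fact.

\begin{proposition}\label{prop:limit}
Suppose that \textup{(P$_k$)} holds. Every null sequence in $(0,h_0)$ has a subsequence $(h_n)_{n\in\N}$ such that, for some $H\colon V_k\to\R$,
\begin{equation}\label{eq:H}
\lim_{n\to\infty}\sup_{|A|\le L}\bigg|\frac{H_{h_n}(A)}{h_n}-H(A)\bigg|=0\quad\text{for every }L\ge0.
\end{equation}
The function $H$ is convex and satisfies $H(0)=0\le H(A)\le c^*(|A|)$. If $k=2$, it is nondecreasing in the Loewner order.
\end{proposition}

\begin{proof}
By its definition, \eqref{eq:values}, and Lemma~\ref{lem:bound}, each $H_h/h$ has the listed properties, and they pass to limits. For $0<|B-A|\le1$, Lemma~\ref{lem:convex} with $\Phi(s)=H_h(A+s(B-A))/h$ and $\lambda=1/|B-A|$ gives $|H_h(B)-H_h(A)|/h\le c^*(|A|+1)\,|B-A|$. So the Arzel\`a--Ascoli theorem applies.
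\end{proof}

We can now prove \cite[Theorems 3.4 and 4.4]{FKN}.

\begin{theorem}\label{thm:main}
Let $k\in\{1,2\}$, suppose that \textup{(A)} and \textup{(P$_k$)} hold, and let $f\in\Cb^k(\R^d)$.
\begin{enumerate}
\item[a)] For every $R\ge0$,
\[
\lim_{h\downarrow0}\sup_{|x|\le R}\bigg|\frac{(I_hf)(x)-(P_hf)(x)-H_h\big(\nabla^kf(x)\big)}{h}\bigg|=0.
\]
\item[b)] If a null sequence $(h_n)_{n\in\N}\subset(0,h_0)$ and a function $H\colon V_k\to\R$ satisfy \eqref{eq:H}, then, in the sense of \eqref{eq:mixed},
\[
\frac{I_{h_n}f-P_{h_n}f}{h_n}\to H(\nabla^kf).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $L:=\|\nabla^kf\|_\infty$ and
\[
\omega(t):=\sup\big\{|\nabla^kf(x')-\nabla^kf(x)|\ \big|\ |x|\le R,\ |x'-x|\le t\big\},\qquad t\ge0.
\]
Then $\omega$ is nondecreasing, $\omega\le2L$, and $\omega(t)\to0$ as $t\downarrow0$. Fix $\lambda\ge1$, and let $r$ correspond to $M:=(1+2\lambda)L$ in Lemma~\ref{lem:bound}. By (A),
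\[
\varepsilon_h:=\sup_{|x|\le R}|\psi_h(x)-x|+(krh)^{1/k}\to0\quad\text{as }h\downarrow0.
\]
For small $h$ and $|x|\le R$, consider the line in $\Uc$ given by
\[
u_s:=(1-s)\,q_{\nabla^kf(x)}+s\,f(\psi_h(x)+\cdot\,),\qquad s\in\R.
\]
Since
\[
\nabla^ku_s(w)=\nabla^kf(x)+s\big(\nabla^kf(\psi_h(x)+w)-\nabla^kf(x)\big),
\]
we have $\|\nabla^ku_{\pm\lambda}\|_\infty\le M$, and $|\nabla^ku_{\pm\lambda}(w)|\le L+\lambda\omega(\varepsilon_h+|y|)$ whenever $|w-y|\le(krh)^{1/k}$. The function $s\mapsto J_h(u_s)$ is convex, nonnegative, and finite by Lemma~\ref{lem:bound}. Lemmas~\ref{lem:convex} and~\ref{lem:bound} therefore yield
\[
|J_h(u_1)-J_h(u_0)|\le\frac{\max\{J_h(u_\lambda),J_h(u_{-\lambda})\}}{\lambda}
\le\frac1\lambda\,\E\Big[c^*\big(L+\lambda\omega(\varepsilon_h+|Y_h|)\big)\Big].
\]
By \eqref{eq:values}, the left-hand side is the absolute value in a). The right-hand side does not depend on $x$. It tends to $c^*(L)/\lambda$ as $h\downarrow0$, because $\varepsilon_h+|Y_h|\to0$ in law and $t\mapsto c^*(L+\lambda\omega(t))$ is bounded and continuous at $0$. Hence the upper limit of the supremum in a) is at most $c^*(L)/\lambda$. Now let $\lambda\to\infty$.

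b) By \eqref{eq:values} and Lemma~\ref{lem:bound}, we have $0\le(I_hf-P_hf)/h\le c^*(L)$ on $\R^d$ for all $h\in(0,h_0)$. Locally uniform convergence follows from a) and \eqref{eq:H}, since $|\nabla^kf|\le L$.
\end{proof}

The first example below is the radial case of \cite[Examples 3.5 and 4.6]{FKN}. The second shows that the superlinear growth of $c$, which provides a radius $r$ for every $\lambda$, cannot be weakened to linear growth.

\begin{example}[Transport penalization]
Let $c$ be nondecreasing and superlinear with $c(0)=0$, and define $\alpha_h$ by equality in \eqref{eq:P}. Put $\kappa(A):=\max_{|e|\le1}k\,q_A(e)$. This is $|A|$ if $k=1$, and the positive part of the largest eigenvalue of $A$ if $k=2$. Then
\[
H_h(A)=h\,c^*(\kappa(A)).
\]
The upper bound follows by integrating $q_A(z-y)/h\le\kappa(A)v_h\le c(v_h)+c^*(\kappa(A))$. For the lower bound, take a maximizer $e$ and $v\ge0$, and displace $Y_h$ by $(khv)^{1/k}e$, multiplied by an independent fair sign if $k=2$. This gives $H_h(A)\ge h(\kappa(A)v-c(v))$.
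\end{example}

\begin{example}[Linear cost]
Let $d=1$, $\psi_h=\mathrm{id}$, and $\mu_h=\delta_0$. For $h\in(0,1)$, let $\alpha_h$ vanish at $\delta_0$ and at $(1-h)\delta_0+\frac h2(\delta_{-1}+\delta_1)$, and be infinite elsewhere. Then \eqref{eq:P} holds for both values of $k$ with $c(v)=v-1$. If $f\in\Ccinf(\R)$ vanishes near $0$ and $f(\pm1)=1$, then $(I_hf)(0)-(P_hf)(0)=h$, whereas $H_h(\nabla^kf(0))=0$. So the expansion fails.
\end{example}

\appendix
\section{An auxiliary result}

\begin{lemma}\label{lem:convex}
If $\Phi\colon\R\to[0,\infty)$ is convex and $\lambda\ge1$, then
\[
|\Phi(1)-\Phi(0)|\le\frac{\max\{\Phi(\lambda),\Phi(-\lambda)\}}{\lambda}.
\]
\end{lemma}

\begin{proof}
Difference quotients of a convex function are nondecreasing, and $\Phi(0)\ge0$. Hence
\[
-\frac{\Phi(-\lambda)}{\lambda}\le\frac{\Phi(0)-\Phi(-\lambda)}{\lambda}\le\Phi(1)-\Phi(0)\le\frac{\Phi(\lambda)-\Phi(0)}{\lambda}\le\frac{\Phi(\lambda)}{\lambda}.\qedhere
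\]
\end{proof}

\end{document}
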